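# Effectivity of a regularization error estimator in optimal control of the obstacle problem with biactive sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the path-derivative estimator of Meyer, Rademacher, and Wollner for the cubic penalization of an obstacle control problem. We consider the Laplacian, a tracking objective, and global minimizers, and mainly the case of nonnegative multipliers separated from the strictly active set. Under one-sided conditions on the data and a growth condition on the optimal state, the estimator is reliable and efficient for large penalty parameters, although the multiplier is only a measure. Reliability can fail without the growth condition. For three regular biactive configurations we determine the leading term of the error and show that the effectivity index tends to $8/9$, $7/9$, and $2/3$. The first includes the benchmark `mpccdist1`, whose regularization error has the exact order $\gamma^{-9/8}$.

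**Key words.** obstacle problem, optimal control, regularization error, effectivity index, biactive set

**AMS subject classifications.** 49J40, 65K15

## 1. Introduction

An adaptive method for a penalized control problem has to decide whether to refine the mesh or to increase the penalty parameter $\gamma$. For optimal control of the obstacle problem, Meyer, Rademacher, and Wollner [9] base this decision on an estimator $\eta_\gamma$ of the regularization error $E_\gamma$ in the objective. Its derivation is explicitly heuristic. We ask how the effectivity index $E_\gamma/\eta_\gamma$ behaves when the error is generated on a biactive set, where both the distance to the obstacle and the contact force vanish.

For other smoothings, the derivative of the value function is studied by Kunisch and Wachsmuth [8] and by Schiela and Wachsmuth [12]. The latter obtain, under a condition on the path, the a priori orders $\gamma^{-1}$ for the objective and $\gamma^{-1/2}$ for the control. Related estimates for state constraints appear in [5]. Limits of derivatives of penalized solution maps are characterized in [2], and boundary layers of penalized state equations are computed formally in [6]. Sign conditions implying global optimality can be found in [1, 3]. To our knowledge, neither two-sided bounds for $E_\gamma/\eta_\gamma$ nor the leading term of $E_\gamma$ on biactive sets have been available.

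Our main results concern nonnegative multipliers and a biactive structure specified in Assumption 1. Under the further inequalities of Assumption 2, we show that $E_\gamma$ and $\eta_\gamma$ are both equivalent to an explicit sum over balls (Theorem 4.1). If the multipliers are supported in the interior of the biactive set, the equivalence constants are absolute. For three regular configurations, we compute the limit of the effectivity index, which is never one (Theorem 5.1). The exponent $9/8$ found there agrees closely with the computations in [9]. Finally, without the growth condition in Assumption 2, the estimator can underestimate the error by an unbounded factor, even under the sign condition imposed in [9] (Theorem 6.1).

Section 2 fixes the setting, and Section 3 collects error identities. The two-sided bound is proved in Section 4 and the exact asymptotics in Section 5. Three examples follow in Section 6, and Section 7 concludes.

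## 2. Problem formulation and standing assumptions

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Let $\psi\in W^{2,\infty}(\Omega)$ with $\psi\le0$ on $\partial\Omega$, let $u_d,q_d\in L^\infty(\Omega)$, and let $\nu>0$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $t_\pm=\max(\pm t,0)$. The control problem is

$$
\begin{aligned}
\min\ &J(q,u)=\tfrac\nu2\|u-u_d\|^2+\tfrac12\|q-q_d\|^2,\qquad (q,u)\in L^2(\Omega)\times H^1_0(\Omega),\\
\text{s.t. }&-\Delta u=q+\lambda,\quad u\ge\psi,\quad\lambda\ge0,\quad(\lambda,u-\psi)=0.
\end{aligned}\tag{P}
$$

We denote the state by $S(q)$. Recall that $0\le\lambda\le|q+\Delta\psi|$ and $S(q)\in C(\bar\Omega)$. In the penalized problem $(\mathrm P_\gamma)$, the complementarity conditions are replaced by $\lambda=\gamma^3(\psi-u)_+^3$, and the state is denoted by $S_\gamma(q)$.

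For $\gamma\ge1$, let $(q_\gamma,u_\gamma,\lambda_\gamma)$ be any global minimizer of $(\mathrm P_\gamma)$. Its adjoint state $p_\gamma\in H_0^1(\Omega)$ satisfies

$$
-\Delta p_\gamma+\mu_\gamma=\nu(u_\gamma-u_d),\qquad \mu_\gamma=3\gamma^3(\psi-u_\gamma)_+^2p_\gamma,\qquad q_\gamma=q_d-p_\gamma. \tag{2.1}
$$

The error is $E_\gamma=\min(\mathrm P)-\min(\mathrm P_\gamma)$. The estimator in [9, (4.12)] is $\gamma\big((\dot u_\gamma,\mu_\gamma)+(\dot\lambda_\gamma,p_\gamma)\big)$, where dots denote derivatives in $\gamma$. Since $\dot\lambda_\gamma=3\lambda_\gamma/\gamma-3\gamma^3(\psi-u_\gamma)_+^2\dot u_\gamma$, the path derivative cancels, leaving

$$
\eta_\gamma=3(p_\gamma,\lambda_\gamma).\tag{2.2}
$$

We take (2.2) as the definition, so differentiability of the path is not needed.

**Assumption 1.** There are a feasible triple $(\bar q,\bar u,\bar\lambda)$ of (P), a function $0\le\bar p\in H^1_0(\Omega)\cap L^\infty(\Omega)$, and a finite measure $\bar\mu\ge0$ with nonempty compact support $\Sigma\subset\Omega$ such that, with $\bar y=\bar u-\psi$,

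$$
-\Delta\bar p+\bar\mu=\nu(\bar u-u_d),\qquad\bar q=q_d-\bar p,\qquad\bar p\bar\lambda=0,\qquad\bar y=0\text{ on }\Sigma.\tag{2.3}
$$

Moreover, $\bar\lambda=0$ on an open set $U$ with $\Sigma\subset U\Subset\Omega$, and one of the following holds:

- (a) $\bar y>0$ on $\bar\Omega\setminus U$, and $\Delta\bar y\le\bar p/2$ in $U$;
- (b) $\bar y=0$ in $U$, and $\operatorname{supp}\bar p\subset U$.

In case (a), the entire contact set is biactive. In case (b), both multipliers are supported in the interior of the biactive set, and the contact set is arbitrary elsewhere.

**Assumption 2.** There are $G\ge1$ and $C_0,r_0>0$ such that $\nu(u_d-\bar u)\le C_0\bar p$ near $\Sigma$ and

$$
\sup_{B_r(x)}\bar y\le G\,r^{4-d}\bar\mu(B_{2r}(x))\qquad\forall x\in\Sigma,\ 0<r\le r_0.\tag{2.4}
$$

In case (b), the growth condition (2.4) holds with $G=1$ for every $\bar\mu$. Below, $C$ denotes positive constants that may depend on the data but not on $\gamma$.

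## 3. Regularization: Preliminary results

The following facts are standard and are proved in Appendix A.

**Lemma 3.1.** *For $q\in L^\infty(\Omega)$, one has $0\le S(q)-S_\gamma(q)\le\gamma^{-1}\|q+\Delta\psi\|_{L^\infty}^{1/3}$. The functions $q_\gamma,p_\gamma,\lambda_\gamma$ are uniformly bounded, $\psi-u_\gamma\le C/\gamma$, and $E_\gamma\le C/\gamma$. The map $\gamma\mapsto E_\gamma$ is locally Lipschitz, and $-\gamma\,dE_\gamma/d\gamma=\eta_\gamma$ almost everywhere.*

Given a feasible triple $(\bar q,\bar u,\bar\lambda)$, we abbreviate

$$
v=\bar u-u_\gamma,\qquad z=\psi-u_\gamma=v-\bar y,\qquad e=q_\gamma-\bar q=\Delta v-\lambda_\gamma+\bar\lambda.
$$

For targets below the obstacle, only purely biactive contact can endanger reliability. This does not require Assumption 1.

**Proposition 3.2.** *Let $u_d\le\psi-\delta$ with $\delta>0$, and let $(\bar q,\bar u,\bar\lambda)$ solve (P). For large $\gamma$, one has $p_\gamma\ge0$ and $E_\gamma\ge\frac23\eta_\gamma$. If $\bar\lambda\ne0$, then also $E_\gamma\le C\eta_\gamma$.*

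*Proof.* Eventually $u_\gamma-u_d\ge\delta/2$, so $p_\gamma\ge0$. Expanding $J$ at $(q_\gamma,u_\gamma)$ and using (2.1) and $\mu_\gamma z=3p_\gamma\lambda_\gamma$ gives

$$
E_\gamma=\tfrac23\eta_\gamma+\tfrac12\|e\|^2+\tfrac\nu2\|v\|^2+(p_\gamma,\bar\lambda)+(\mu_\gamma,\bar y).
$$

All terms are nonnegative. This proves the first inequality and shows that $\lambda_\gamma\to\bar\lambda$ as distributions.

Choose $0\le\varphi\in C_c^\infty(\Omega)$ with $(\varphi,\bar\lambda)>0$. Since $3\gamma^3z_+^2\le C\gamma$, the function $\epsilon\varphi/\gamma$ is a subsolution of the adjoint equation for a fixed small $\epsilon>0$. Hence $\liminf\gamma\eta_\gamma\ge3\epsilon(\varphi,\bar\lambda)$, while $E_\gamma\le C/\gamma$. ∎

From now on, Assumption 1 is in force. Fix $\chi=\xi^4$ with $\xi\in C_c^\infty(U;[0,1])$ equal to one on an open set $U_0$. We require that $U_0$ contain $\{\bar y=0\}$ in case (a), and $\Sigma\cup\operatorname{supp}\bar p$ in case (b).

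Let $w\in H_0^1(\Omega)$ with $\Delta w\in L^2(\Omega)$, and put $\lambda_w=\gamma^3(w-\bar y)_+^3$. Then $\bar u-w=S_\gamma(q)$ for $q=\bar q+\Delta w-\lambda_w+\bar\lambda$. Expanding $J$ at $(\bar q,\bar u)$ and using (2.3) yields

$$
J(\bar q,\bar u)-J(q,\bar u-w)=\langle\bar\mu,w\rangle-(\bar p,\lambda_w)-\tfrac12\|q-\bar q\|^2-\tfrac\nu2\|w\|^2.\tag{3.1}
$$

The same identity holds for a feasible point of (P), with its slack variable in place of $\lambda_w$. In that case $w\le0$ on $\Sigma$. Thus $\bar q$ is the unique solution of (P), cf. [3], and

$$
X:=\langle\bar\mu,v\rangle=E_\gamma+(\bar p,\lambda_\gamma)+\tfrac12\|e\|^2+\tfrac\nu2\|v\|^2.\tag{3.2}
$$

**Lemma 3.3.** *There is $C$ such that every $\phi\in H^2(\Omega)$ with compact support in $U_0$ satisfies*

$$
E_\gamma\ge\langle\bar\mu,\phi\rangle-(\bar p,\lambda_\phi)-\tfrac12\|\Delta\phi-\lambda_\phi\|^2-\tfrac\nu2\|\phi\|^2-C\gamma^{-2}.\tag{3.3}
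$$

*In particular, $C^{-1}\gamma^{-3/2}\le E_\gamma\le X\le C\gamma^{-1}$ for large $\gamma$.*

*Proof.* In case (a), $\bar\lambda=0$ everywhere, and we insert $w=\phi$ in (3.1).

In case (b), let $v^0=\bar u-S_\gamma(\bar q)$, so that $0\le v^0\le C/\gamma$. The function $f=\gamma^{3/2}v^0$ solves $\Delta f=f^3$ in $U$. By the Keller–Osserman estimate [7, 11], nonnegative solutions of this equation obey a universal bound on each compact subset. Thus $v^0$, $\Delta v^0$, and hence $\nabla v^0$ are $O(\gamma^{-3/2})$ on $\operatorname{supp}\chi$.

Insert $w=\phi+(1-\chi)v^0$ in (3.1). Then $q-\bar q$ vanishes outside $\operatorname{supp}\chi$ and is $O(\gamma^{-3/2})$ on $\operatorname{supp}\chi\setminus U_0$. Since $\bar p=0$ outside $U_0$, (3.3) follows.

For the lower bound on $E_\gamma$, take $\phi=\epsilon\gamma^{-3/2}\varphi$ with a fixed cutoff $\varphi$ equal to one on $\Sigma$ and a small $\epsilon>0$. The upper bound on $X$ holds because $v=z\le C/\gamma$ on $\Sigma$. ∎

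Define

$$
Q_0=\tfrac12\int\chi(\Delta v)^2,\qquad Q_1=\int\chi\big((\bar p-\Delta\bar y)\lambda_\gamma+3\gamma^3z_+^2|\nabla z|^2\big),\qquad Q_2=\tfrac12\int\chi\lambda_\gamma^2.
$$

All integrands are nonnegative, because $\bar p-\Delta\bar y\ge\bar p/2$ in $U$.

**Lemma 3.4.** *As $\gamma\to\infty$,*

$$
E_\gamma+Q_0+Q_1+Q_2\le X+o(X),\qquad\eta_\gamma=3Q_1+6Q_2+o(X).\tag{3.4}
$$

*If $\Sigma_\gamma=\{\operatorname{dist}(\cdot,\Sigma)<\rho_\gamma\}$ with $\rho_\gamma\to0$, then*

$$
\int_{\Sigma_\gamma}|\nabla^2v|^2\le2Q_0+o(X).\tag{3.5}
$$

*Proof.* Integration by parts gives

$$
\int\chi\lambda_\gamma(\bar p-\Delta v)=Q_1-R,\qquad R=\tfrac14\int\lambda_\gamma z_+\Delta\chi.
$$

Since $|\Delta\chi|\le C\chi^{1/2}$, we have $|R|\le C\gamma^{-1}Q_2^{1/2}$. In $U$ we have $e=\Delta v-\lambda_\gamma$, so (3.2) implies

$$
Q_0+Q_1+Q_2-R=\int\chi\big(\tfrac12e^2+\bar p\lambda_\gamma\big)\le X-E_\gamma.\tag{3.6}
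$$

Lemma 3.3 gives $\gamma^{-1}=o(\sqrt X)$. Hence $Q_2=O(X)$ and $R=o(X)$, which proves the first assertion.

Next, $p_\gamma=\bar p-e$ gives $3\int\chi p_\gamma\lambda_\gamma=3Q_1+6Q_2-3R$. It remains to estimate the contribution of $\Omega\setminus U_0$ to $\eta_\gamma$. In case (a), $v\to0$ uniformly, since $\|v\|\to0$ and $\Delta v$ is uniformly bounded. Thus $\lambda_\gamma$ eventually vanishes outside $U_0$.

In case (b), choose a smooth $\xi_1\ge0$ that equals one outside a compact subset of $U_0$ and vanishes near $\Sigma\cup\operatorname{supp}\bar p$. On its support, (2.3) gives $\bar u=u_d$. There we therefore have $p_\gamma=-e$ and $-\Delta p_\gamma+\mu_\gamma=-\nu v$. Testing with $\xi_1p_\gamma(p_\gamma^2+\epsilon^2)^{-1/2}$ and letting $\epsilon\to0$ yields

$$
\int\xi_1|\mu_\gamma|\le\int|e||\Delta\xi_1|+\nu\int\xi_1|v|\le C\sqrt X.
$$

As $3p_\gamma\lambda_\gamma=\mu_\gamma z_+$, the contribution in question is $O(\sqrt X/\gamma)=o(X)$.

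To prove (3.5), note that $w_\gamma=v/\sqrt X$ is bounded in $H^2_{\rm loc}(U_0)$. Every sequence has a subsequence converging to some $w$, weakly in this space, strongly in $H^1_{\rm loc}$, and locally uniformly. On $\Sigma$ we have $w_\gamma\le C/(\gamma\sqrt X)\to0$, while $\langle\bar\mu,w_\gamma\rangle\ge0$. Thus $w=0$ on $\Sigma$. Consequently $\nabla^2w=0$ Lebesgue-a.e. on $\Sigma$, and $\int_{\Sigma_\gamma}|\nabla^2w|^2\to0$. For $\xi_0\in C_c^\infty(U_0;[0,1])$ equal to one near $\Sigma$, we conclude that

$$
\int_{\Sigma_\gamma}|\nabla^2w_\gamma|^2\le\|\Delta(\xi_0(w_\gamma-w))\|^2+o(1)=\|\xi_0\Delta w_\gamma\|^2-\|\xi_0\Delta w\|^2+o(1).
$$

This proves (3.5). ∎

We shall repeatedly use the following consequence of $H^2\hookrightarrow L^\infty$. On a ball $D=B_r(x)\Subset\Omega$, the function $v$ differs from an affine function by at most $cr^{2-d/2}\|\nabla^2v\|_{L^2(D)}$, with an absolute constant $c$. Hence there is a half ball $D^+$ of $D$ such that

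$$
v\ge v(x)-2cr^{2-d/2}\|\nabla^2v\|_{L^2(D)}\quad\text{on }D^+.\tag{3.7}
$$

## 4. Reliability and efficiency of the estimator

The penalization acts on a length scale that varies along $\Sigma$. We describe it by a critical radius, in the spirit of Fefferman–Phong and Shen [4, 13]. For $B=B_r(x)$ with $x\in\Sigma$, put $\zeta_B=(1-|\cdot-x|^2/r^2)_+^2$ and

$$
h(x,r)=r^{4-d}\langle\bar\mu,\zeta_B\rangle,\qquad F(x,r)=\gamma^3h(x,r)\,r^{4-d}\int_B\bar p+\gamma^6h(x,r)^4r^4,
$$

where $\bar p$ is extended by zero. The function $F(x,\cdot)$ increases continuously and strictly from $0$ to $\infty$. Let $\ell(x)$ solve $F(x,\ell(x))=1$. Since $\min_\Sigma h(\cdot,r)>0$ for each $r$, we have $\sup_\Sigma\ell\to0$ as $\gamma\to\infty$.

By Vitali's lemma, there are finitely many balls $B_i=B_{\ell_i}(x_i)$, with $x_i\in\Sigma$ and $\ell_i=\ell(x_i)$, such that the concentric balls $\frac1{24}B_i$ are disjoint and the $\frac18B_i$ cover $\Sigma$. Set

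$$
h_i=h(x_i,\ell_i),\qquad W_i=h_i^2\ell_i^{d-4},\qquad W=\sum_iW_i.
$$

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. There is a constant $c_G$, depending only on $G$, such that for all sufficiently large $\gamma$*

$$
c_G^{-1}\eta_\gamma\le E_\gamma\le c_G\eta_\gamma,\qquad c_G^{-1}W\le E_\gamma\le c_GW,\qquad\|q_\gamma-\bar q\|^2\le c_G\eta_\gamma.
$$

The threshold for $\gamma$ depends on the data. In this section, $\gamma$ is large, and lowercase constants depend only on their subscripts.

**Lemma 4.2.** *The balls have the following properties.*

1. *For each $r$, a point belongs to at most $c$ balls $B_i$ with $r\le\ell_i\le2r$. It belongs to at most $c$ of all the balls $\frac14B_i$.*
2. *For $a_i\ge0$, one has $\|\sum a_i1_{B_i}\|^2\le c\sum a_i^2\ell_i^d$.*
3. *If $B_i\subset B_j$, then $h_j\ell_j\le h_i\ell_i$.*

*Proof.* The first claim of 1 follows from disjointness. Suppose that $\frac14B_i$ meets $\frac14B_j$ and $\ell_j\le\ell_i$. Then $B_{\ell_i/6}(x_j)\subset\frac23B_i$, where $\zeta_{B_i}\ge1/6$. Hence $h(x_j,\ell_i/6)\le h_i$ and $F(x_j,\ell_i/6)\le1$. Thus $\ell_j\ge\ell_i/6$, and the second claim follows from the first.

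For 2, let $0\le g\in L^2$ and let $Mg$ be its maximal function. Then $\int g\sum a_i1_{B_i}\le c\int Mg\sum a_i1_{\frac1{24}B_i}$. Now use disjointness and the $L^2$-boundedness of $M$.

For 3, write $F=1$ as $\gamma^3(h\ell)\,\ell^{3-d}\int_B\bar p+\gamma^6(h\ell)^4=1$. The coefficient $\ell^{3-d}\int_B\bar p$ is monotone under inclusion. ∎

**Lemma 4.3.** *One has $W\le cE_\gamma$.*

*Proof.* Let $\phi=\sum h_i\zeta_{B_i}$. Then $\langle\bar\mu,\phi\rangle=W$, and Lemma 4.2(2) gives $\|\Delta\phi\|^2\le cW$ and $\|\phi\|^2=o(W)$.

Given $x\in\bigcup B_j$, let $B_i$ be a smallest ball containing $x$, and let $B_j$ be any ball containing $x$. If $B_i\subset B_j$, then $h_j\le h_i\ell_i/\ell_j$. Otherwise $\operatorname{dist}(x,\partial B_j)\le2\ell_i$, so $\zeta_{B_j}(x)\le4\ell_i/\ell_j$. Summation over dyadic ranges of $\ell_j$ gives

$$
\phi(x)\le c\max\{h_j:x\in B_j\}.
$$

Therefore

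$$
\int(\gamma^3\bar p\phi^3+\gamma^6\phi^6)\le c\sum_j\Big(\gamma^3h_j^3\int_{B_j}\bar p+\gamma^6h_j^6\ell_j^d\Big)=cW.
$$

Apply (3.3) to $\epsilon\phi$ with a small absolute constant $\epsilon$, and use $\gamma^{-2}=o(E_\gamma)$. ∎

The weight $\bar p$ may vanish on large parts of a ball. The next lemma shows that this requires a correspondingly large mass of $\bar\mu$.

**Lemma 4.4.** *For every measurable $A\subset\frac14B_i$,*

$$
\int_A\bar p\ge\Big(2^{-d}\frac{|A|}{|B_i|}-cC_0\ell_i^2\Big)\int_{B_i}\bar p-c\ell_i^{d-2}h_i.
$$

*Proof.* Drop the index and write $[\bar p]_B$ for the mean over $B$. By Assumption 2, $\Delta\bar p\le\rho:=\bar\mu+C_0\bar p\,dx$ near $\bar B$. Put

$$
H=\ell^2\int\zeta_B\,d\rho\le\ell^{d-2}h+C_0\ell^2\int_B\bar p.
$$

The radial solution of $\Delta k=1_B/|B|-1_{\frac14B}/|\frac14B|$ that vanishes outside $B$ satisfies $0\le k\le c\ell^{2-d}\zeta_B$. Testing with it gives $[\bar p]_B\le[\bar p]_{\frac14B}+c\ell^{-d}H$.

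For a.e. $x\in\frac14B$, the mean value formula yields

$$
2^{-d}[\bar p]_{\frac14B}\le[\bar p]_{B_{\ell/2}(x)}\le\bar p(x)+\int k_0(x-x')\,d\rho(x'),
$$

where $k_0\ge0$ vanishes outside $B_{\ell/2}(0)$ and $\int k_0=c\ell^2$. The integral of the last term over $A$ is at most $c\ell^2\rho(\frac34B)\le cH$. Combining the two estimates proves the claim. ∎

Let $T=\int\chi(\bar p\lambda_\gamma+\lambda_\gamma^2)$. Since $T\le2Q_1+2Q_2$, (3.4) implies

$$
T\le3X,\qquad\tfrac32T-o(X)\le\eta_\gamma\le7X.\tag{4.1}
$$

**Lemma 4.5.** *For each $\theta\in(0,1/8]$ and all sufficiently large $\gamma$,*

$$
X\le c\theta^{1/2}\big(GW+\sqrt{WX}\big)+c_\theta\big(W^{2/3}T^{1/3}+W^{5/6}T^{1/6}\big).\tag{4.2}
$$

*Proof.* Let $x\in\Sigma\cap\frac18B_i$ and $D=B_{\theta\ell_i}(x)\subset\frac14B_i$. Since $\bar\mu(\frac38B_i)\le2h_i\ell_i^{d-4}$, condition (2.4) gives $\bar y\le2G\theta h_i$ on $D$. By (3.7), we have $z\ge t$ on a half ball $D^+$, where

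$$
t=v(x)-2G\theta h_i-c\theta^{1/2}\ell_i^{2-d/2}\|\nabla^2v\|_{L^2(\frac14B_i)}.
$$

Let $T_i=\int_{\frac14B_i}(\bar p\lambda_\gamma+\lambda_\gamma^2)$. We claim that

$$
t\le c_\theta h_i\big((T_i/W_i)^{1/3}+(T_i/W_i)^{1/6}\big).\tag{4.3}
$$

We may assume $t>0$. Denote the two summands of $F(x_i,\ell_i)$ by $a$ and $b$, so that $a+b=1$. If $a>0$, then $\ell_i^{d-2}h_i=(\sqrt b/a)\int_{B_i}\bar p$. By Lemma 4.4, there is therefore $b_\theta\in(0,1/2)$ such that $b\le b_\theta$ implies $\int_{D^+}\bar p\ge c_\theta^{-1}\int_{B_i}\bar p$ for large $\gamma$. In this case,

$$
T_i\ge\gamma^3t^3\int_{D^+}\bar p\ge c_\theta^{-1}aW_i(t/h_i)^3,\qquad a\ge\tfrac12.
$$

If instead $b>b_\theta$, then

$$
T_i\ge\gamma^6t^6|D^+|\ge\theta^db_\theta W_i(t/h_i)^6.
$$

This proves (4.3).

Integrate the resulting bound for $v(x)$ with respect to $\bar\mu$ over $\frac18B_i$, a set of mass at most $2W_i/h_i$. We obtain

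$$
\int_{\frac18B_i}v_+\,d\bar\mu\le4G\theta W_i+c\theta^{1/2}W_i^{1/2}\|\nabla^2v\|_{L^2(\frac14B_i)}+c_\theta\big(W_i^{2/3}T_i^{1/3}+W_i^{5/6}T_i^{1/6}\big).
$$

Sum over $i$, and use Hölder's inequality, Lemma 4.2(1), (3.4), and (3.5). ∎

*Proof of Theorem 4.1.* First take $\theta=1/8$ in (4.2). Since $T\le3X$, Young's inequality gives $X\le c_GW$. Together with Lemma 4.3 and $E_\gamma\le X$, this shows that $E_\gamma$, $W$, and $X$ are comparable.

Next use $W\le cX$ in (4.2), and choose $\theta=\theta(G)$ so small that the first term on the right is at most $X/2$. Then

$$
X\le c_G\big(X^{2/3}T^{1/3}+X^{5/6}T^{1/6}\big),
$$

so $X\le c_GT$. By (4.1), $\eta_\gamma$ is also comparable to $X$. Finally, $\|e\|^2\le2X$ by (3.2). ∎

**Remark 1.** Suppose in addition that $\bar p$ is bounded away from zero near $\Sigma$, and that $\bar\mu(B_r(x))\asymp r^{d-\beta}$ for $x\in\Sigma$ and small $r$, where $0\le\beta<2$. Then $\ell_i\asymp\gamma^{-3/(8-\beta)}$, and hence

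$$
E_\gamma\asymp\eta_\gamma\asymp\gamma^{-3(4-\beta)/(8-\beta)}.
$$

The decay of the estimator thus reveals the codimension $\beta$ of the multiplier.

## 5. Exact effectivity indices

Let $\omega\Subset\Omega$ be a Lipschitz domain with boundary $\Gamma$ and outer normal $n$. Suppose that a relatively open subset $\Gamma'\subset\Gamma$ of full surface measure is smooth, and that

$$
\bar\mu=m\,\mathcal H^{d-1}|_\Gamma+\mu_0\,dx,\qquad0\le m\in C(\Gamma),\quad0\le\mu_0\in L^\infty(\Omega).
$$

We consider three configurations.

- **(I)** Assumption 1(b) holds, $m>0$ on $\Gamma'$, and $\bar p(x+tn)=m(x)t_-+o(|t|)$ locally uniformly on $\Gamma'$.
- **(II)** Assumption 1(a) holds with $\{\bar y=0\}=\bar\omega$, and $\bar p$ is continuous and positive near $\bar\omega$. Moreover, $\Gamma'=\Gamma$, $m>0$, $\bar y$ is $C^2$ near $\bar\omega$, and $\bar y(x+tn)=m(x)t_+^3/6+o(|t|^3)$ uniformly on $\Gamma$.
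- **(III)** Assumption 1(a) holds with $\{\bar y=0\}=\bar\omega$, $\bar p$ is continuous and positive near $\bar\omega$, and $m=0$.

With suprema over $V\in C_c^\infty(\mathbb R)$, define

$$
\begin{aligned}
\kappa_1&=\sup\Big\{V(0)-\int_{\mathbb R}\Big(\tfrac12(V''-V_+^3)^2+t_-V_+^3\Big)dt\Big\},\\
\kappa_2&=\sup\Big\{V(0)-\int_{\mathbb R}\Big(\tfrac12(V'')^2+(V-t_+^3/6)_+^3\Big)dt\Big\}.
\end{aligned}
$$

Small multiples of a bump function show that both numbers are positive. They are finite by (5.4) below.

**Theorem 5.1.** *In each configuration, $\gamma^\sigma E_\gamma\to K$ and $\gamma^\sigma\eta_\gamma\to\sigma K$, with the following values.*

| | $\sigma$ | $K$ | $\lim E_\gamma/\eta_\gamma$ |
|---|---|---|---|
| (I) | $9/8$ | $\kappa_1\int_\Gamma m^{5/4}$ | $8/9$ |
| (II) | $9/7$ | $\kappa_2\int_\Gamma m^{11/7}\bar p^{-3/7}$ | $7/9$ |
| (III) | $3/2$ | $\frac2{3\sqrt3}\int_\omega\mu_0^{3/2}\bar p^{-1/2}$ | $2/3$ |

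*In configuration (I), moreover, $\gamma^{9/8}\|q_\gamma-\bar q\|^2\to K/2$.*

*Proof.* Put $\Psi_\gamma(\tau)=X-Q_0-\tau Q_1-\tau^2Q_2$. We shall prove

$$
X=O(\gamma^{-\sigma}),\qquad\liminf\gamma^\sigma E_\gamma\ge K,\qquad\limsup\gamma^\sigma\Psi_\gamma(\tau)\le\tau^{-\sigma/3}K\quad\forall\tau>0.\tag{5.1}
$$

This suffices for the table. Indeed, by (3.4), every sequence has a subsequence along which the coefficients of $\gamma^\sigma\Psi_\gamma$ converge. Let $\Psi$ be the limit polynomial. Since $E_\gamma\le\Psi_\gamma(1)+o(X)$, we have $\gamma^\sigma E_\gamma\to K=\Psi(1)$. Thus $\Psi$ touches $\tau^{-\sigma/3}K$ from below at $\tau=1$, and $\Psi'(1)=-\sigma K/3$. Finally, $\eta_\gamma=-3\Psi_\gamma'(1)+o(X)$ by (3.4).

*Configuration (III).* By (3.2), $X\le C\|z_+\|_{L^3(\omega)}\le C\gamma^{-1}X^{1/3}$, which gives the first part of (5.1). Pointwise maximization yields

$$
\Psi_\gamma(\tau)\le\int_\omega(\mu_0z-\tau\gamma^3\bar pz_+^3)\le\tau^{-1/2}\gamma^{-3/2}K.
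$$

For the lower bound, insert $\phi=\gamma^{-3/2}\varphi$ with $0\le\varphi\in C_c^\infty(\omega)$ in (3.3). Let $\gamma\to\infty$, and then let $\varphi\to(\mu_0/(3\bar p))^{1/2}$ in $L^3(\omega)$.

For the rest of the proof, set $\ell=\gamma^{-3/8}$ and $k=6$ in (I), and $\ell=\gamma^{-3/7}$ and $k=3$ in (II). In both cases, $\ell^3=\gamma^{-\sigma}$ and $\Gamma\subset\Sigma$.

*A priori bounds.* The bound on $Q_2$ in (I), and that on $Q_1$ in (II), gives $\int z_+^k\le C\ell^{3k-2}X$ over a fixed neighborhood of $\Sigma$. Cover $\Gamma$ by $O(\ell^{1-d})$ balls $D_j$ of radius $\ell$, centered on $\Gamma$, whose doubles have bounded overlap. On $2D_j$ we have $\bar y\le C\ell^3$. Thus (3.7) gives

$$
\ell^{-3}\sup_{\Gamma\cap D_j}v\le C\bigg(1+\Big(\ell^{-2-d}\int_{2D_j}|\nabla^2v|^2\Big)^{1/2}+\Big(\ell^{-3k-d}\int_{2D_j}z_+^k\Big)^{1/k}\bigg).
$$

Squaring, summing, and using (3.5), we obtain the first of the estimates

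$$
\int_\Gamma v_+^2\le C\ell^6(1+\ell^{-3}X),\qquad\int\mu_0v_+\le C\ell^{3+1/k}(\ell^{-3}X)^{1/k}.\tag{5.2}
$$

The second follows from Hölder's inequality, since $v=z$ on $\Sigma$. As $X=\int_\Gamma mv+\int\mu_0v$, they imply $X=O(\ell^3)$.

*The problem on a normal line.* For $x\in\Gamma'$, write $m=m(x)$ and define on $H^2_{\rm loc}(\mathbb R)$

$$
\mathcal F_{x,\tau}(V)=mV(0)-\int_{\mathbb R}\big(\tfrac12(V'')^2+N\big)dt,\qquad
N=\begin{cases}\tau mt_-V_+^3+3\tau V_+^2(V')^2+\frac{\tau^2}2V_+^6&\text{in (I)},\\ \tau\bar p(x)(V-mt_+^3/6)_+^3&\text{in (II)}.\end{cases}
$$

Its supremum does not change on restriction to $C_c^\infty(\mathbb R)$. To see this, let $\mathcal F_{x,\tau}(V)$ be finite and put $V_L=\xi(t/L)V$, where $\xi\in C_c^\infty((-2,2);[0,1])$ equals one on $[-1,1]$. Since $V''\in L^2$, we have $V'=o(|t|^{1/2})$ and $V=o(|t|^{3/2})$. Hence $V_L''\to V''$ in $L^2$. The terms without derivatives converge by dominated convergence. In (I), also $(V_L)_+V_L'\to V_+V'$ in $L^2$, because

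$$
L^{-2}\int_{|t|<2L}V_+^4\le CL^{-5/3}\|V_+\|_{L^6}^4\to0.
$$

Mollification completes the approximation.

For compactly supported $V$, one has $3\int V_+^2(V')^2=-\int V_+^3V''$. Substitute $V(t)=ma^3V_0(t/a)$, with $a=(\tau m^2)^{-1/8}$ in (I) and $a=(\tau m\bar p(x))^{-1/7}$ in (II). This gives

$$
\sup\mathcal F_{x,\tau}=m^2a^3\kappa,\qquad\int_\Gamma\sup\mathcal F_{x,\tau}=\tau^{-\sigma/3}K,\tag{5.3}
$$

where $\kappa=\kappa_1$ or $\kappa_2$, respectively.

*Lower bound.* For $V\in C_c^\infty(\Gamma'\times\mathbb R)$, put $\phi(x+\ell tn)=\ell^3V(x,t)$. Then $\Delta\phi=\ell\partial_t^2V+O(\ell^2)$. Moreover, $\lambda_\phi=\ell V_+^3$ in (I), and $\lambda_\phi=\ell^2\big((V-mt_+^3/6)_+^3+o(1)\big)$ in (II). Hence (3.3) yields

$$
\liminf\ell^{-3}E_\gamma\ge\int_\Gamma\mathcal F_{x,1}(V(x,\cdot)).
$$

Take a nearly optimal profile $V_0$, and let $V$ approximate $ma^3V_0(t/a)$ by cutting off and smoothing in $x$. By (5.3), the right-hand side can be made arbitrarily close to $K$.

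*Upper bound.* Fix $\tau>0$ and a compact set $\Gamma''\subset\Gamma'$. For $x\in\Gamma''$ and $|t|<\ell^{-1/2}$, put $V_\gamma^x(t)=\ell^{-3}v(x+\ell tn)$. Let $\mathcal F^\gamma_{x,\tau}$ be the functional obtained from $\mathcal F_{x,\tau}$ by integrating over this interval and using the actual coefficients:

- in (I), replace $mt_-$ by $\ell^{-1}\bar p(x+\ell tn)$;
- in (II), replace $\bar p(x)$ by $(\bar p-\Delta\bar y)(x+\ell tn)$, and $mt_+^3/6$ by $\ell^{-3}\bar y(x+\ell tn)$.

These coefficients converge locally uniformly to the original ones. Normal coordinates on the tube of width $\sqrt\ell$ over $\Gamma''$ have Jacobian $1+o(1)$. Using (3.5) and (5.2), and dropping nonnegative parts of the $Q_j$, we find

$$
\ell^{-3}\Psi_\gamma(\tau)\le\int_{\Gamma''}\mathcal F^\gamma_{x,\tau}(V^x_\gamma)+C\,\mathcal H^{d-1}(\Gamma\setminus\Gamma'')^{1/2}+o(1).
$$

Taylor's formula on $[1/2,1]$ or $[-1,-1/2]$ shows that

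$$
V(0)+\tfrac12|V'(0)|\le\|V''\|_{L^2(-1,1)}+2\|V_+\|_{L^k(-1,1)}.\tag{5.4}
$$

Thus the functionals $\mathcal F^\gamma_{x,\tau}$ are uniformly bounded above.

Fix $x$ and consider a sequence along which $\mathcal F^\gamma_{x,\tau}(V^x_\gamma)\ge0$. Then $V_\gamma^x(0)\ge0$, and (5.4) bounds the integral term, $V_\gamma^x(0)$, and $(V^x_\gamma)'(0)$. A subsequence therefore converges weakly in $H^2_{\rm loc}(\mathbb R)$ and strongly in $C^1_{\rm loc}(\mathbb R)$. Lower semicontinuity of the integrals, together with $\sup\mathcal F_{x,\tau}\ge0$, gives

$$
\limsup\mathcal F^\gamma_{x,\tau}(V^x_\gamma)\le\sup\mathcal F_{x,\tau}.
$$

Fatou's lemma, (5.3), and exhaustion of $\Gamma'$ complete the proof of (5.1).

*The control error in (I).* Put $P=(\bar p,\lambda_\gamma)$ and $Q=Q_1-P$. The proof of the upper bound applies equally to $sv$ for each fixed $s>0$. Hence

$$
\limsup\ell^{-3}\big(sX-s^2Q_0-s^3P-s^4Q-s^6Q_2\big)\le K,
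$$

with convergence to $K$ at $s=1$. The touching argument now yields $X=2Q_0+3P+4Q+6Q_2+o(\ell^3)$. Since $E_\gamma=\Psi_\gamma(1)+o(\ell^3)$, it follows from (3.4) that

$$
Q_0+Q+Q_2=E_\gamma-\tfrac23\eta_\gamma+o(\ell^3)=\tfrac14K\ell^3+o(\ell^3).
$$

By (3.6) and (3.2), $\frac12\|e\|^2$ lies between $Q_0+Q+Q_2-R$ and $X-E_\gamma-P$. Both equal $\frac14K\ell^3+o(\ell^3)$. ∎

## 6. Examples

### 6.1. First example

The benchmark `mpccdist1`, see [10, Example 7.1] and [9, Section 6.3], has $\Omega=(0,1)^2$, $\psi=0$, and $\nu=1$. Its data are manufactured from a known solution. The interior of its biactive set contains a closed rotated square $\bar\omega$ of side $1/10$. In coordinates centered at and aligned with this square,

$$
\bar p=1_\omega\,\big(\tfrac12-200x_1^2\big)\big(\tfrac12-200x_2^2\big).
$$

Furthermore, $q_d=\bar q+\bar p$, while $u_d=\Delta\bar p$ in $\omega$ and $u_d=\bar u$ elsewhere. Thus (2.3) holds with $\bar\mu=m\mathcal H^1|_{\partial\omega}$, where $m(s)=10(1-400s^2)$, $|s|\le1/20$, on each side. This is configuration (I), so

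$$
E_\gamma\sim K\gamma^{-9/8},\qquad E_\gamma/\eta_\gamma\to\tfrac89,\qquad\|q_\gamma-\bar q\|\sim\sqrt{K/2}\;\gamma^{-9/16}.
$$

The last four finite element values of $\eta_\gamma$ in [9, Table 6.6] display this exponent.

| $\log_{10}\gamma$ | $4$ | $4.5$ | $5$ | $5.5$ |
|---|---|---|---|---|
| $\eta_\gamma$ | $5.89\cdot10^{-5}$ | $1.59\cdot10^{-5}$ | $4.38\cdot10^{-6}$ | $1.21\cdot10^{-6}$ |
| $\gamma\eta_\gamma$ | $0.59$ | $0.50$ | $0.44$ | $0.38$ |
| $\gamma^{9/8}\eta_\gamma$ | $1.86$ | $1.84$ | $1.85$ | $1.86$ |

### 6.2. Second example

Let $\Omega=B_3(0)\subset\mathbb R^2$ and $\nu=1$. Take $0\le\bar y\in W^{2,\infty}(\Omega)$, positive on $\partial\Omega$. Take a nonzero finite measure $\bar\mu\ge0$, supported in $\{\bar y=0\}$, whose Green potential $g$ is continuous. Set

$$
\psi=-\bar y,\qquad\bar q=\bar u=\bar\lambda=0,\qquad u_d=-M,\qquad q_d=\bar p=\tfrac M4(9-|x|^2)-g.\tag{6.1}
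$$

For a large constant $M$, we have $\bar p>0$ in $\Omega$, Assumption 1(a) holds, and $u_d\le\psi-1$.

Choose $\bar y=\frac16(|x|-2)_+^3$. If $\bar\mu$ is arc length on $\partial B_2(0)$, we obtain configuration (II). If $\bar\mu$ is Lebesgue measure on $B_1(0)$, we obtain configuration (III). In particular, the constant $2/3$ in Proposition 3.2 is optimal.

### 6.3. Third example

The growth condition cannot be omitted from Theorem 4.1.

**Theorem 6.1.** *There are planar data satisfying Assumption 1(a) and $u_d\le\psi-1$ for which $\liminf_{\gamma\to\infty}\eta_\gamma/E_\gamma=0$.*

For these data, $p_\gamma\ge0$ for large $\gamma$ by Proposition 3.2, so the sign condition in [9, Assumption 1] holds.

*Proof.* Let $x_j=(2^{-j},0)$ for $j\ge1$. For $0<L_j\le2^{-j-8}$, put $r_j=L_j^{5/4}$, and let $f_j$ be the constant density of total mass $L_j^{1/2}$ on $B_{r_j}(x_j)$. For $j\ge2$, choose $L_j$ inductively so small that

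$$
L_j^{1/2}\le L_{j-1}^3,\qquad\Big\|\sum_{i<j}f_i\Big\|_{L^{3/2}}\le L_j^{-1/6}.
$$

The discs $B_{4L_j}(x_j)$ are disjoint. Let $\xi$ be smooth with values in $[0,1]$, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. Use (6.1) with

$$
\bar\mu=\sum_jf_j\,dx,\qquad\bar y=\tfrac16(|x|-2)_+^3+\sum_j(|x-x_j|-r_j)_+^2\,\xi(|x-x_j|/L_j).
$$

Here $\bar y\in W^{2,\infty}(\Omega)$. The potential of $\bar\mu$ is continuous because $\sum L_j^{1/2}|\log r_j|<\infty$. Write $L=L_j$. We compare the errors at $\gamma_j=L^{-13/6}$ and $\gamma_j'=L^{-7/3}$.

At $\gamma_j'$, insert $\phi=\epsilon L^{5/2}\zeta_{B_{L/2}(x_j)}$ with $0<\epsilon\le1$ in (3.3). Then $\langle\bar\mu,\phi\rangle\ge\epsilon L^3/2$ and $\|\phi\|^2+\|\Delta\phi\|^2\le C\epsilon^2L^3$. Moreover, $\lambda_\phi\le\epsilon^3L^{1/2}$, and $\lambda_\phi$ vanishes outside $B_{2r_j}(x_j)$. A fixed small $\epsilon$ gives $E_{\gamma_j'}\ge L^3/C$ for large $j$.

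At $\gamma_j$, (3.2) gives $\|z_+\|_{L^3(B_2(0))}\le CL^{13/6}X^{1/3}$. The indices $i<j$ therefore contribute at most $CL^2X^{1/3}$ to $X=\sum_i(f_i,v)$. The indices $i>j$ contribute at most $CL^3$.

For $x\in B_{r_j}(x_j)$, apply (3.7) to $D=B_{3L}(x)$. The set $D^+\setminus B_L(x_j)$ has area at least $L^2$, and $\bar y=0$ on it. Together with (3.5), this gives $v(x)\le C(LX^{1/2}+L^{3/2}X^{1/3})$. Altogether,

$$
X\le C\big(L^{3/2}X^{1/2}+L^2X^{1/3}+L^3\big),
$$

so $E_{\gamma_j}\le X\le CL^3$. Lemma 3.1 now implies

$$
\int_{\gamma_j}^{\gamma_j'}\frac{\eta_\gamma}{E_\gamma}\,\frac{d\gamma}\gamma=\log\frac{E_{\gamma_j}}{E_{\gamma_j'}}\le C.
$$

The integrand is nonnegative and $\gamma_j'/\gamma_j\to\infty$, which proves the claim. ∎

## 7. Conclusions

The path-derivative estimator equals $3(p_\gamma,\lambda_\gamma)$ and requires no linearized solve. Under Assumptions 1 and 2, it is equivalent to the regularization error for large $\gamma$ and also bounds the squared control error. In the three configurations of Section 5, it overestimates the error asymptotically by the factors $9/8$, $9/7$, and $3/2$. Without the growth condition (2.4), it can underestimate the error arbitrarily. These results concern the undiscretized problem. Multipliers of changing sign and the interaction with the finite element error remain to be studied.

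## References

[1] A. Ahmad Ali, K. Deckelnick, and M. Hinze, Global minima for optimal control of the obstacle problem, arXiv:1810.08556.

[2] A. Alphonse and G. Wachsmuth, Subdifferentials and penalty approximations of the obstacle problem, arXiv:2412.13029.

[3] C. Christof and G. Wachsmuth, On second-order optimality conditions for optimal control problems governed by the obstacle problem, arXiv:1906.09065.

[4] C. Fefferman, The uncertainty principle, Bull. Amer. Math. Soc., 9 (1983), pp. 129–206.

[5] M. Hintermüller, A. Schiela, and W. Wollner, The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control, SIAM J. Optim., 24 (2014), pp. 108–126.

[6] S. D. Howison, C. Reisinger, and J. H. Witte, The effect of non-smooth payoffs on the penalty approximation of American options, arXiv:1008.0836.

[7] J. B. Keller, On solutions of $\Delta u=f(u)$, Comm. Pure Appl. Math., 10 (1957), pp. 503–510.

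[8] K. Kunisch and D. Wachsmuth, Path-following for optimal control of stationary variational inequalities, Comput. Optim. Appl., 51 (2012), pp. 1345–1373.

[9] C. Meyer, A. Rademacher, and W. Wollner, Adaptive optimal control of the obstacle problem, ruhr.paD Preprint 2015-05.

[10] C. Meyer and O. Thoma, A priori finite element error analysis for optimal control of the obstacle problem, SIAM J. Numer. Anal., 51 (2013), pp. 605–628.

[11] R. Osserman, On the inequality $\Delta u\ge f(u)$, Pacific J. Math., 7 (1957), pp. 1641–1647.

[12] A. Schiela and D. Wachsmuth, Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints, ESAIM Math. Model. Numer. Anal., 47 (2013), pp. 771–787.

[13] Z. Shen, $L^p$ estimates for Schrödinger operators with certain potentials, Ann. Inst. Fourier, 45 (1995), pp. 513–546.

## Appendix A. Proof of Lemma 3.1

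Let $M=\|q+\Delta\psi\|_{L^\infty}$ and $z=\psi-S_\gamma(q)$. Testing $-\Delta z+\gamma^3z_+^3\le M$ with $(z-M^{1/3}/\gamma)_+$ gives $z\le M^{1/3}/\gamma$. Thus $S_\gamma(q)+M^{1/3}/\gamma$ is a supersolution lying above the obstacle, and it dominates $S(q)$. Conversely, $S(q)$ is a supersolution of the penalized equation, so it dominates $S_\gamma(q)$.

Comparison with the zero control bounds $u_\gamma$ in $L^2(\Omega)$. By (2.1), $|p_\gamma|\le(-\Delta)^{-1}(\nu|u_\gamma-u_d|)\le C$. Hence $q_\gamma$ is uniformly bounded, and the first part bounds $\lambda_\gamma$ and $\gamma(\psi-u_\gamma)_+$. It also gives

$$
E_\gamma\le J(q_\gamma,S(q_\gamma))-J(q_\gamma,u_\gamma)\le C/\gamma.
$$

Finally, let $\gamma'\ge1$ and $\tau=(\gamma'/\gamma)^3$. The control $q_\gamma-(\tau-1)\lambda_\gamma$ produces the state $u_\gamma$ in $(\mathrm P_{\gamma'})$. Therefore

$$
E_{\gamma'}\ge E_\gamma-(\tau-1)(p_\gamma,\lambda_\gamma)-\tfrac12(\tau-1)^2\|\lambda_\gamma\|^2.
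$$

Interchanging $\gamma$ and $\gamma'$ proves local Lipschitz continuity. At a point of differentiability, letting $\gamma'\to\gamma$ from both sides yields $-\gamma\,dE_\gamma/d\gamma=3(p_\gamma,\lambda_\gamma)$. ∎
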